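# Superconvergence of the Truncated Two-Sided Iteration for Bilinear Quadratic Output Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated two-sided iteration for bilinear quadratic output systems satisfies the optimality conditions of the truncated $\mathcal H_2$ error only approximately. We show that, in two asymptotic regimes, satisfying them exactly generically gives a worse model. Accuracy is measured by the excess of the squared untruncated error over its nearby local minimum. For almost every system, truncation index $K\ge2$ and input scaling $\gamma\to0$, the excess has exact order $\gamma^{4K-2}$ at the truncated minimizer and $\gamma^{4K}$ at the fixed point. Below a single threshold on $\gamma$, the fixed point is better for all $K\ge2$. For almost every system with a convergent Gramian series, the ratio of the two excesses near a regular local minimizer is $O(K^{-2})$ as $K\to\infty$. We also give a variant of the iteration whose regular fixed points have no truncation error.

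## 1 Introduction

A bilinear quadratic output (BQO) system $\mathcal S=(A,B,C,\mathcal N,\mathcal M)$ has the state-space form

$$
\dot x=Ax+\sum_{k=1}^mN_kxu_k+Bu,\quad x(0)=0,\qquad y=Cx+\big[x^TM_jx\big]_{j=1}^p .
$$

All matrices are real, $A\in\mathbb R^{n\times n}$ is stable, the $M_j$ are symmetric, $\mathcal N=[N_1\,\dots\,N_m]$ and $\mathcal M=[M_1\,\dots\,M_p]$. We want to approximate $\mathcal S$ by a BQO system of order $r<n$. Given $V,W\in\mathbb R^{n\times r}$ with $W^TV=I$, Petrov–Galerkin projection provides the candidate

$$
\hat A=W^TAV,\quad \hat B=W^TB,\quad \hat C=CV,\quad \hat N_k=W^TN_kV,\quad \hat M_j=V^TM_jV. \tag{1}
$$

Fixed-point iterations that choose $V$ and $W$ to make the $\mathcal H_2$ error stationary exist for linear [9, 12], bilinear [4] and BQO systems [6]. The last two need generalized Sylvester equations. To avoid these, Flagg and Gugercin [8] truncated the Volterra series of a bilinear system after $K$ kernels. Faßbender, Gugercin and Peters [7] extended this approach to BQO systems. They derived the optimality conditions for the truncated error and proposed the iteration T-BQO-TSIA, which meets them approximately.

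Earlier analyses treat this mismatch as an error to be controlled. It disappears as $K\to\infty$ [7, 8], and for quadratic-bilinear systems the residuals in the optimality conditions are expressed as perturbation terms in [5]. However, the truncated error is itself only a substitute for the true one. We therefore ask: *would solving the truncated problem exactly give a better model of $\mathcal S$ than the iteration does?* We know of no earlier comparison of the two, and of no sharp rate for either.

We study large $K$ and small input scaling $\gamma$. The rescaling of the input used in [7] multiplies $B$ and $\mathcal N$ by $\gamma$. Dividing state and output by $\gamma$ changes all errors by a common factor and gives

$$
\mathcal S_\gamma=(A,B,C,\gamma\mathcal N,\gamma\mathcal M).
$$

The *excess* of a model is its squared untruncated $\mathcal H_2$ error minus that of the nearby local minimizer. Our contributions are the following.

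- For almost every system with a convergent Gramian series, and near each regular local minimizer, the excess of the fixed point is $O(K^{-2})$ times that of the truncated minimizer as $K\to\infty$ (Theorem 4.3).
- For almost every system and $\gamma\to0$, the two excesses have exact orders $\gamma^{4K}$ and $\gamma^{4K-2}$. Their ratio tends to zero uniformly in $K\ge2$ (Theorem 4.4). Even global minimizers of the truncated error are beaten (Corollary 4.5).
- No method that depends only on the truncated kernels can guarantee a better order than $\gamma^{4K-2}$ (Corollary 4.6).
- A variant with two large standard Sylvester equations per step has exactly the regular stationary models of the untruncated error as its regular fixed points (Proposition 5.1).

The comparisons are asymptotic, with constants depending on $\mathcal S$ and $r$. We do not claim an ordering for arbitrary fixed $K$ and $\gamma$.

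Section 2 contains two auxiliary results. Section 3 relates stationary models to fixed points and establishes their generic properties. Section 4 proves the comparisons, and Section 5 presents the variant and two examples.

## 2 Preliminaries

We write $\rho(\cdot)$ for the spectral radius and $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to positive constants. "Almost every" refers to Lebesgue measure on the system matrices, with $n,r,m,p$ fixed. The series below converge on complex neighborhoods of the parameters, so Cauchy's estimates allow us to differentiate uniform remainder bounds.

The contraction principle, applied to $x\mapsto x-\mathrm Df(x_0)^{-1}\tilde f(x)$, gives our first tool.

**Proposition 2.1.** *Let $f$ be $C^1$ with $f(x_0)=0$ and $\mathrm Df(x_0)$ nonsingular, and let $U$ be a sufficiently small closed ball around $x_0$. Every $\tilde f$ close enough to $f$ in $C^1(U)$ has exactly one zero $\tilde x\in U$. Moreover, $\|x-\tilde x\|\lesssim\|\tilde f(x)\|$ on $U$, uniformly in $\tilde f$.*

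The second is a form of the classical existence theorem for linear systems; see [1].

**Proposition 2.2.** *Let $(A,B,C)$ be stable and minimal of order $n>r$. Every minimizing sequence for the linear $\mathcal H_2$ problem of order $r$ has a subsequence that, after state-space transformations, converges to a minimal realization of a global minimizer.*

*Proof.* A subsequence of the transfer functions converges weakly in $\mathcal H_2$, so their Taylor coefficients at $s=1$ converge. The block Hankel matrices of these coefficients have rank at most $r$. Hence the limit has degree at most $r$, and it is a minimizer by weak lower semicontinuity.

If its degree were below $r$, the error would be orthogonal to every $\xi\eta^T/(s+\sigma)$ with $\sigma>0$. The error would then vanish, contradicting $n>r$. Finally, the Ho–Kalman construction with a fixed nonsingular $r\times r$ Hankel submatrix gives convergent realizations. ∎

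## 3 System theoretical preliminaries

### 3.1 Sylvester and Lyapunov equations

Put $\epsilon=\gamma^2$. We write reduced models of $\mathcal S_\gamma$ as $(\hat A,\hat B,\hat C,\gamma\hat{\mathcal N},\gamma\hat{\mathcal M})$, always with $\hat A$ stable, and abbreviate

$$
\theta=(\ell,w),\qquad \ell=(\hat A,\hat B,\hat C),\qquad w=(\hat{\mathcal N},\hat{\mathcal M}).
$$

Let $\bar P_1=e^{At_1}B$ and $\bar P_i=e^{At_i}\mathcal N(I_m\otimes\bar P_{i-1})$. The kernels of $\mathcal S$ are $h_{C,i}=C\bar P_i$ and $h_{M,i,j}=\mathfrak M(\bar P_i\otimes\bar P_j)$, where $\mathfrak M$ has the rows $\operatorname{vec}(M_1)^T,\dots,\operatorname{vec}(M_p)^T$. In terms of $L^2$ norms, the squared truncated error of [7] is

$$
J_K(\theta)=\sum_{i\le K}\epsilon^{i-1}\|h_{C,i}-\hat h_{C,i}\|^2+\sum_{i,j\le K}\epsilon^{i+j-1}\|h_{M,i,j}-\hat h_{M,i,j}\|^2. \tag{2}
$$

The squared untruncated error is $J=J_\infty$.

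Define $X_1$ and linear operators $\mathcal X,\mathcal Y$ on $\mathbb R^{n\times r}$ by

$$
\begin{aligned}
AX_1+X_1\hat A^T+B\hat B^T&=0,\\
A\,\mathcal X(Z)+\mathcal X(Z)\hat A^T+\textstyle\sum_kN_kZ\hat N_k^T&=0,\\
A^T\mathcal Y(Z)+\mathcal Y(Z)\hat A+\textstyle\sum_kN_k^TZ\hat N_k&=0.
\end{aligned}
$$

The operator $\mathcal Y$ is similar to the adjoint of $\mathcal X$, through $Z\mapsto A^TZ+Z\hat A$. Set $X_i=\mathcal X^{i-1}X_1$, $X^{(K)}=\sum_{i\le K}\epsilon^{i-1}X_i$, and

$$
q(Z)=\operatorname{tr}(CZ\hat C^T)+\epsilon\sum_j\operatorname{tr}(Z^TM_jZ\hat M_j),\qquad
F(Z)=C^T\hat C+2\epsilon\sum_jM_jZ\hat M_j,
$$

so that $F=\nabla q$. Furthermore, let

$$
\Pi^{(K)}=\sum_{i=0}^{K-1}(\epsilon\mathcal Y)^i\Pi_1,\qquad A^T\Pi_1+\Pi_1\hat A+F(X^{(K)})=0.
$$

One step of T-BQO-TSIA is the map $\Phi_K$ that sends $\theta$ to the projection (1), where $V$ and $W$ span the ranges of $X^{(K)}$ and $\Pi^{(K)}$. It is defined, up to similarity, when $(\Pi^{(K)})^TX^{(K)}$ is nonsingular. For $K=\infty$ we write $X$, $\Pi$ and $\Phi$.

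Replacing $\mathcal S$ by $\theta$ turns $X,\Pi,q,F,\mathcal X$ into $\hat P,\Psi,\hat q,\hat F,\hat{\mathcal T}$, and likewise for the indexed quantities. We restrict $\hat{\mathcal T}$ to symmetric matrices and denote its counterpart for $\mathcal S$ by $\mathcal T$. The error formula of [7] reads

$$
J_K=\|\mathcal S_\gamma^K\|_{\mathcal H_2}^2-2q(X^{(K)})+\hat q(\hat P^{(K)}). \tag{3}
$$

We call $\mathcal S$ *admissible* if $\epsilon\rho(\mathcal T)<1$, and similarly for $\theta$. We call $\theta$ *regular* if it is admissible and $\hat P,\Psi>0$. The Cauchy–Schwarz inequality gives $\rho(\mathcal X)^2\le\rho(\mathcal T)\rho(\hat{\mathcal T})$, so all series converge for admissible pairs. In that case

$$
X-X^{(K)}=\epsilon^K\mathcal X^KX,\qquad
\Pi-\Pi^{(K)}=\epsilon^K\mathcal Y^K\Pi+O\big(\epsilon\|X-X^{(K)}\|\big). \tag{4}
$$

Put $\mathcal Z=\mathcal X\oplus\hat{\mathcal T}$, $z=(X,\hat P)$ and $f=(-2F(X),\hat F(\hat P))$. Expanding (3) gives

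$$
J-J_K=\epsilon^KR_K,\qquad R_K=\langle f,\mathcal Z^Kz\rangle+\epsilon^{K+1}Q(\mathcal Z^Kz), \tag{5}
$$

where the quadratic form $Q$ depends only on $\mathcal M$ and $\hat{\mathcal M}$.

### 3.2 Stationary models and fixed points

Let $\Omega=\operatorname{diag}(I,\epsilon I)$ with respect to $(\ell,w)$, and define

$$
g(\mathcal S,\theta)=\big(\Pi^TX,\ \Pi^TB,\ CX,\ (\Pi^TN_kX)_k,\ (X^TM_jX)_j\big).
$$

This tuple does not depend on the state-space basis of $\mathcal S$. Differentiating (3) with the adjoint variables $\Pi$ and $\Psi$, as in [6, Theorem 5.1], yields

$$
\nabla J=\Omega\,\Gamma,\qquad \Gamma(\theta)=2\big(g(\theta,\theta)-g(\mathcal S,\theta)\big).
$$

We call $\theta$ *stationary* if $\Gamma(\theta)=0$. This also makes sense for $\epsilon=0$. There, regularity means that $\ell$ is minimal. Stationarity then means that $\ell$ is stationary for the linear problem and that $w$ is given by (1) with $V=X\hat P^{-1}$ and $W=\Pi\Psi^{-1}$.

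To fix coordinates near a regular model, choose $r$ independent vectors obtained by applying products of $\hat A$ and the $\hat N_k$ to columns of $\hat B$. For a model that is regular at $\epsilon=0$, use powers of $\hat A$ only. Requiring these vectors to be the standard basis defines an analytic manifold $\Theta$ that meets each nearby similarity class once.

We work in a chart of $\Theta$ and normalize the values of $\Phi_K$ to lie in $\Theta$. For similarity-invariant functions, the gradient in the chart and the full gradient have comparable norms. A regular stationary model is *nondegenerate* if $\mathrm D\Gamma$ is injective along $\Theta$. For $\epsilon>0$ this says that the Hessian of $J$ on $\Theta$ is nonsingular. For $\epsilon=0$ it says the same of the linear error as a function of $\ell$.

The next lemma is modeled on the interpretation of IRKA as a Riemannian gradient method [11].

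**Lemma 3.1.** *Let $\epsilon\ge0$, let $\mathcal S$ be admissible, and let $\theta_0$ be regular and stationary. Then $\|\Phi(\theta)-\theta\|\asymp\|\Gamma(\theta)\|$ near $\theta_0$. In particular, $\Phi(\theta_0)=\theta_0$, and $I-\mathrm D\Phi(\theta_0)$ is nonsingular if $\theta_0$ is nondegenerate.*

*Proof.* Write $g(\mathcal S,\theta)=(g_A,g_B,g_C,g_{N_k},g_{M_j})$. At $\theta_0$ the matrix $g_A=\Psi\hat P$ is nonsingular. The projection $\theta^+$ with $V=X$ and $W=\Pi g_A^{-T}$ has the matrices

$$
B^+=g_A^{-1}g_B,\quad C^+=g_C,\quad N_k^+=g_A^{-1}g_{N_k},\quad M_j^+=g_{M_j},
$$

$$
A^+=-\hat A^T-\epsilon\sum_kN_k^+\hat N_k^T-B^+\hat B^T .
$$

The last formula is the equation for $X$ multiplied by $W^T$. Thus $\Phi(\theta)=\Xi(\theta,g(\mathcal S,\theta))$ with an analytic map $\Xi$ that does not depend on $\mathcal S$. If $\mathcal S=\theta$, the projection is a similarity, so $\theta=\Xi(\theta,g(\theta,\theta))$. This proves $\|\Phi(\theta)-\theta\|\lesssim\|\Gamma(\theta)\|$.

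Multiplying the equations for $X$ and $\Pi$ by $W^T$ and $V^T$ shows that their counterparts for the pair $(\theta^+,\theta)$ are solved by $I$ and $g_A^T$. Hence $g(\theta^+,\theta)=g(\mathcal S,\theta)$. Therefore $\Gamma(\theta)=2\big(g(\theta,\theta)-g(\Phi(\theta),\theta)\big)$, which gives the reverse bound. ∎

### 3.3 Generic stationary models

Partition the state space into blocks of sizes $r$ and $n-r$. The *leading part* of a system is its projection with $V=W=[I\;\,0]^T$. Part (a) below is a block form of the projection property, which is classical for linear systems [10].

**Lemma 3.2.** *Fix $\epsilon\ge0$ and consider admissible systems.*

*(a) A regular $\theta$ is stationary if and only if, in some basis, it is the leading part of $\mathcal S$ and*

$$
\begin{aligned}
A_{21}\hat P+\epsilon\textstyle\sum_kN_{k,21}\hat P\hat N_k^T+B_2\hat B^T&=0,\\
A_{12}^T\Psi+\epsilon\textstyle\sum_kN_{k,12}^T\Psi\hat N_k+2\epsilon\sum_jM_{j,21}\hat P\hat M_j+C_2^T\hat C&=0.
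\end{aligned}\tag{6}
$$

*(b) For almost every $\mathcal S$, all regular stationary models are nondegenerate.*

*(c) Let $\chi(\mathcal S,\theta)$ be rational and invariant under similarities of both arguments. If $\chi$ is defined and nonzero at one regular stationary model of one system, then this holds at all regular stationary models of almost every system.*

*Proof.* (a) If $\theta$ is the leading part, (6) says that $X=[\hat P\;\,0]^T$ and $\Pi=[\Psi\;\,0]^T$. This implies $\Gamma=0$.

Conversely, let $\Gamma=0$. Then $V=X\hat P^{-1}$ and $W=\Pi\Psi^{-1}$ satisfy $W^TV=I$. Extend the columns of $V$ by a basis of $\ker W^T$. In this basis $X$ and $\Pi$ have the above form, and $\Gamma=0$ identifies all leading blocks except $A_{11}$. The first block row of the equation for $X$ gives $A_{11}=\hat A$. The second block rows of the equations for $X$ and $\Pi$ give (6).

(c) Let $d$ collect all blocks except $A_{12}$ and $A_{21}$. By (6), these two blocks are rational functions of $d$, and they have $2r(n-r)$ entries. The splittings $\omega=(\operatorname{range}V,\ker W^T)$ of $\mathbb R^n$ form a manifold of the same dimension $2r(n-r)$.

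Cover this manifold by countably many charts with smooth adapted bases. Let $\Sigma(\omega,d)$ be the system that has the blocks determined by $d$ in the basis belonging to $\omega$. Then $\Sigma$ is a smooth map between manifolds of equal dimension. Block diagonal similarities preserve (6), so by (a) every regular stationary model of every system arises in this way, up to similarity.

The data $d$ at which $\chi$ vanishes or is undefined form a null set, and $\Sigma$ maps null sets to null sets. This proves (c).

(b) At a degenerate model, choose a curve $\theta(t)$ in $\Theta$ with $\theta'(0)\ne0$ and $\Gamma(\theta(t))=O(t^2)$. The converse construction in (a) then holds up to $O(t^2)$. It gives smooth curves with $\mathcal S=\Sigma(\omega(t),d(t))+O(t^2)$, where the leading part of $d(t)$ is similar to $\theta(t)+O(t^2)$. Thus $d'(0)\ne0$, and $\mathcal S$ is a critical value of $\Sigma$. Sard's theorem completes the proof. ∎

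Our lower bounds require that certain leading terms do not cancel.

**Definition 3.3.** A model has a *simple tail* if:

1. $\mathcal Z$ has an algebraically simple eigenvalue $\nu\ne0$, and all eigenvalues other than $\nu,\bar\nu$ have smaller modulus;
2. $\kappa:=\langle f,\mathcal P_\nu z\rangle\ne0$, where $\mathcal P_\nu$ is the spectral projector;
3. $\nu$ is real or $\nabla_\theta\arg\nu\ne0$.

For a regular stationary model at $\epsilon=0$, put $X(t)=X+t\mathcal X^KX$ and $\Pi(t)=\Pi+t\mathcal Y^K\Pi$, and define

$$
\alpha_K=\frac{d}{dt}\Big|_{t=0}CX(t)\big(\Pi(t)^TX(t)\big)^{-1}\Pi(t)^TB,\qquad
\beta_K=\operatorname{tr}\big((CX_{K+1}-\hat C\hat P_{K+1})\hat C^T\big).
$$

**Lemma 3.4.** *Let $\epsilon\in\{0,1\}$. For almost every admissible $\mathcal S$, every regular stationary model has a simple tail. If $\epsilon=0$, it also satisfies $\alpha_K\ne0$ and $\beta_K\ne0$ for all $K\ge2$.*

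*Proof.* Let $\nu_a$ be the eigenvalues of $\mathcal Z$, let $\kappa_a$ be the associated coefficients, and let $\nu_a'$ be the derivative along $\hat A+tI$. The following conditions imply a simple tail:

- the products $\nu_a\nu_b$, $a\le b$, are distinct;
- all $\kappa_a$ are nonzero;
- the quotients $\nu_a'/\nu_a$ are distinct.

Indeed, the first allows equal moduli only for conjugate eigenvalues. The third, applied to $\nu$ and $\bar\nu$, gives item 3 of the definition. Each condition is the nonvanishing of a symmetric rational expression in the eigenvalues, and hence of a rational function of the data. By Lemma 3.2(c), one example suffices.

Take algebraically independent positive numbers $\sigma_1,\dots,\sigma_n,\hat\sigma_1,\dots,\hat\sigma_r$. Since $n>r$, we can write

$$
\frac{\prod_j(s-\hat\sigma_j)^2}{\prod_i(s+\sigma_i)\prod_j(s+\hat\sigma_j)}
=\sum_i\frac{c_i}{s+\sigma_i}-\sum_j\frac{\hat c_j}{s+\hat\sigma_j}
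$$

with nonzero residues. The second sum is a Hermite interpolant of the first at the $\hat\sigma_j$, so it is stationary for the linear problem [9].

Use only the first input and output. Let $A=-\operatorname{diag}(\sigma_i+\epsilon/2)$, $B=(1,\dots,1)^T$, $C=(c_i)$, $N_1=I$, and let all other matrices vanish. Define $\theta$ in the same way from $\hat\sigma_j$ and $\hat c_j$. Then $X,\Pi,\hat P,\Psi$ coincide with those of the linear pair, so $\theta$ is regular and stationary.

The operator $\mathcal Z$ acts entrywise, with eigenvalues

$$
(\sigma_i+\hat\sigma_j+\epsilon)^{-1}\qquad\text{and}\qquad(\hat\sigma_i+\hat\sigma_j+\epsilon)^{-1},\ i\le j.
$$

Their logarithmic derivatives are $\nu_a$ and $2\nu_a$, respectively. Algebraic independence gives both distinctness conditions. No entry of $f$ or $z$ vanishes, so all $\kappa_a\ne0$.

Now let $\epsilon=0$. Again we need one example for each $K$. Take $A=-\operatorname{diag}(1,\dots,n)$, $B_2=0$ and $C_2=0$, and let all entries of $\hat B$, $\hat C$ and the $N_k$ equal one. Then (6) holds. The upper block of $X_2$ is $\hat P_2$, and its lower block is entrywise positive. By induction, the upper block of $X_i$ exceeds $\hat P_i$ entrywise for $i\ge3$. Hence $\beta_K>0$.

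For $\alpha_K$, keep these linear matrices, but take $N_1=\left[\begin{smallmatrix}I&0\\N_{21}&0\end{smallmatrix}\right]$ and $N_k=0$ for $k>1$. The lower block $Y$ of $X_{K+1}$ solves

$$
A_{22}Y+Y\hat A^T+N_{21}\hat P_K=0 .
$$

Since $\hat P_K>0$, we can choose $N_{21}$ with $Y\hat P^{-1}\hat B\ne0$. Now vary $C_2$, with $A_{12}$ given by (6). Because $B_2=0$, we have $\alpha_K=C_2Y\hat P^{-1}\hat B$. This has a nonzero derivative at $C_2=0$, so it does not vanish identically. ∎

## 4 Accuracy of truncated minimizers and fixed points

### 4.1 Local estimates

By (2), for $2\le K\le\infty$,

$$
J_K=j_0(\ell)+\epsilon j_1(\theta)+O(\epsilon^2), \tag{7}
$$

locally uniformly in $\theta$ and uniformly in $K$. Here $j_0$ is the squared $\mathcal H_2$ error of the linear part, and

$$
j_1=\|h_{C,2}-\hat h_{C,2}\|^2+\|h_{M,1,1}-\hat h_{M,1,1}\|^2 .
$$

For minimal $\ell$, the linear map $w\mapsto(\hat h_{C,2},\hat h_{M,1,1})$ is injective. Thus $j_1$ is a strictly convex quadratic function of $w$.

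We consider two settings.

**(I)** $\epsilon=1$, $\mathcal S$ is admissible, $\theta_0$ is a regular nondegenerate local minimizer of $J$, and $K$ is sufficiently large.

**(II)** $\ell_0$ is a minimal nondegenerate local minimizer of $j_0$, and $\theta_0=(\ell_0,w_0)$ is the associated stationary model for $\epsilon=0$. The index $K\ge2$ is arbitrary, and $\epsilon>0$ is sufficiently small.

**Lemma 4.1.** *In both settings, a neighborhood of $\theta_0$ in $\Theta$ contains exactly one stationary point $\theta_*$ of $J$, one stationary point $\theta_K^{\min}$ of $J_K$, and one fixed point $\theta_K^{\rm fix}$ of $\Phi_K$. The first two are strict local minimizers. The excess $E(\theta)=J(\theta)-J(\theta_*)$ satisfies*

$$
E(\theta_K^{\min})\asymp\epsilon^{2K}\|\nabla_\ell R_K\|^2+\epsilon^{2K-1}\|\nabla_wR_K\|^2, \tag{8}
$$

$$
E(\theta_K^{\rm fix})\lesssim\|\theta_K^{\rm fix}-\theta_*\|^2\lesssim\epsilon^{2K}\|\mathcal X^K\|^2, \tag{9}
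$$

*with $R_K$ and $\mathcal X$ evaluated at $\theta_*$. The neighborhood and the constants are independent of $K$ and $\epsilon$. The bound on $\epsilon$ in (II) is independent of $K$.*

*Proof.* In (I), $J_K\to J$ in $C^2$ and $\Phi_K\to\Phi$ in $C^1$ near $\theta_0$. In (II), the maps $\Omega^{-1}\nabla J_K$ and $\Phi_K$ differ from $(\nabla j_0,\nabla_wj_1)$ and $\Phi|_{\epsilon=0}$ by $O(\epsilon)$ in $C^1$, uniformly in $K$. Proposition 2.1 and Lemma 3.1 give the three points. In (II) they lie within $O(\epsilon)$ of $\theta_0$.

There are constants $c,c'>0$ such that, including $K=\infty$,

$$
c\,\Omega\le\nabla^2J_K\le c'\,\Omega \tag{10}
$$

on a convex neighborhood of $\theta_0$. In (I) this follows from $C^2$ convergence. In (II), (7) gives

$$
\Omega^{-1/2}\nabla^2J_K\,\Omega^{-1/2}=\operatorname{diag}(\nabla^2j_0,\nabla_w^2j_1)+O(\sqrt\epsilon).
$$

Thus, for small $\epsilon$, (10) holds on $U_\ell\times U_w$, where $U_\ell$ is a small ball around $\ell_0$ and $U_w$ is any fixed ball around $w_0$.

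By (10), $E(\theta)\asymp(\theta-\theta_*)^T\Omega(\theta-\theta_*)$. Let $H$ be the average of $\nabla^2J_K$ over the segment from $\theta_*$ to $\theta_K^{\min}$. Then (5) gives

$$
H(\theta_K^{\min}-\theta_*)=-\nabla J_K(\theta_*)=\epsilon^K\nabla R_K(\theta_*). \tag{11}
$$

Since $H$ also satisfies (10), we obtain (8).

Finally, $\Phi(\theta_*)=\theta_*$ by Lemma 3.1. The projection (1) is an analytic function of $(X^{(K)},\Pi^{(K)})$ that depends on neither $K$ nor $\epsilon$. Hence (4) implies

$$
\|\Phi_K(\theta_*)-\theta_*\|\lesssim\epsilon^K\|\mathcal X^K\|, \tag{12}
$$

and Proposition 2.1 yields (9). ∎

**Lemma 4.2.** *Let $\mathcal S$ and $\theta_0$ be admissible at $\epsilon_0\ge0$, and let $\theta_0$ have a simple tail there. For all large $K$, uniformly near $(\theta_0,\epsilon_0)$,*

$$
\|\nabla R_K\|\asymp K|\nu(\theta)|^K,\qquad\|\mathcal X^K\|\lesssim|\nu(\theta)|^K .
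$$

*Proof.* Choose $\eta<|\nu(\theta_0)|$ larger than $\epsilon_0|\nu(\theta_0)|^2$ and than the moduli of the remaining eigenvalues. This is possible because $\epsilon_0|\nu(\theta_0)|<1$. On a complex neighborhood, spectral decomposition and (5) give

$$
\mathcal Z^K=\sum\nu^K\mathcal P_\nu+O(\eta^K),\qquad R_K=\sum\kappa\nu^K+O(\eta^K),
$$

where the sums run over the one or two dominant eigenvalues. The first formula bounds $\mathcal X^K$. The second gives, at real parameters,

$$
\nabla R_K=K\sum\kappa\nu^K\,\frac{\nabla\nu}{\nu}+O(|\nu|^K).
$$

Replacing $\hat{\mathcal N}$ by $e^t\hat{\mathcal N}$ multiplies $\nu$ by $e^t$ or $e^{2t}$. Hence $\nabla\nu\ne0$, which settles the case of real $\nu$.

For nonreal $\nu$, this variation changes $|\nu|$ but not $\arg\nu$. Since $\nabla\arg\nu\neq0$, the real and imaginary parts of $\nabla\nu/\nu$ are linearly independent. Therefore $\|\operatorname{Re}(\zeta\,\nabla\nu/\nu)\|\asymp|\zeta|$ for $\zeta\in\mathbb C$, and we take $\zeta=\kappa\nu^K$. ∎

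### 4.2 Large truncation index

**Theorem 4.3.** *In setting (I), let $\theta_0$ have a simple tail, and put $\mu=\rho(\mathcal X)$ and $\hat\mu=\rho(\hat{\mathcal T})$ at $\theta_0$. Then, as $K\to\infty$,*

$$
E(\theta_K^{\min})\asymp K^2\max(\mu,\hat\mu)^{2K},\qquad
\frac{E(\theta_K^{\rm fix})}{E(\theta_K^{\min})}=O(K^{-2}).
$$

*If $\mu<\hat\mu$, the ratio decays exponentially. For almost every admissible system, the hypotheses hold at every regular local minimizer.*

*Proof.* Here $\theta_*=\theta_0$ and $|\nu|=\max(\mu,\hat\mu)$. Insert Lemma 4.2 into (8) and (9). If $\mu<\hat\mu$, use $\|\mathcal X^K\|^{1/K}\to\mu$. The last claim follows from Lemmas 3.2(b) and 3.4. ∎

Exact minimization thus has two disadvantages. It differentiates the neglected tail, which produces the factor $K$ in Lemma 4.2. It also truncates the series of the reduced model, which brings in $\hat\mu$.

### 4.3 Small input scaling

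**Theorem 4.4.** *In setting (II), the following statements hold as $\gamma\to0$.*

*(a) For fixed $K\ge2$,*

$$
E(\theta_K^{\min})=O(\gamma^{4K-2}),\qquad E(\theta_K^{\rm fix})=O(\gamma^{4K}),\qquad E\big(\Phi_K(\theta_K^{\min})\big)=O(\gamma^{4K}).
$$

*(b) The first order is exact if $\beta_K\ne0$, and the second is exact if $\alpha_K\ne0$.*

*(c) If $\beta_K\ne0$ for all $K\ge2$ and $\theta_0$ has a simple tail at $\epsilon=0$, then $E(\theta_K^{\min})>0$ for all $K\ge2$ once $\gamma$ is small, and*

$$
\sup_{K\ge2}\frac{E(\theta_K^{\rm fix})}{E(\theta_K^{\min})}\longrightarrow0 .
$$

*For almost every system, all these hypotheses hold at every minimal local minimizer of $j_0$.*

*Proof.* (a) The first two bounds are (8) and (9). At $\epsilon=0$, the matrices $X^{(K)}$ and $\Pi^{(K)}$ do not depend on $w$. Therefore

$$
\|\Phi_K(\theta_*+\Delta)-\Phi_K(\theta_*)\|\lesssim\|\Delta_\ell\|+\epsilon\|\Delta_w\|. \tag{13}
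$$

Let $\Delta=\theta_K^{\min}-\theta_*$. By (8) and (10), $\Delta_w=O(\epsilon^{K-1})$. The off-diagonal blocks of $H$ are $O(\epsilon)$ by (7), so the first block row of (11) gives $\Delta_\ell=O(\epsilon^K)$. Now (12) and (13) imply $\Phi_K(\theta_K^{\min})-\theta_*=O(\epsilon^K)$, which proves the third bound.

(b) At $\epsilon=0$,

$$
R_K=-2\operatorname{tr}(CX_{K+1}\hat C^T)+\operatorname{tr}(\hat C\hat P_{K+1}\hat C^T).
$$

The two terms are homogeneous in $\hat{\mathcal N}$, of degrees $K$ and $2K$. The derivative along $e^t\hat{\mathcal N}$ at $\theta_0$ is therefore $-2K\beta_K$. If it is nonzero, (8) gives $E(\theta_K^{\min})\asymp\epsilon^{2K-1}$.

Next, let $\Delta=\theta_K^{\rm fix}-\theta_*$, which is $O(\epsilon^K)$ by (9). The fixed-point equation reads

$$
\Phi_K(\theta_*)-\theta_*=\Delta-\big(\Phi_K(\theta_*+\Delta)-\Phi_K(\theta_*)\big).
$$

By (13), the $\ell$-component of the right side is $O(\|\Delta_\ell\|+\epsilon^{K+1})$. By (4), the products $\hat C\hat B$ of $\theta_*=\Phi(\theta_*)$ and of $\Phi_K(\theta_*)$ differ by $\epsilon^K\alpha_K+O(\epsilon^{K+1})$. So $\alpha_K\ne0$ forces $\|\Delta_\ell\|\gtrsim\epsilon^K$, and hence $E(\theta_K^{\rm fix})\gtrsim\epsilon^{2K}$.

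(c) Apply Lemma 4.2 at $(\theta_0,0)$. Together with (8) and (9), it gives $K_0$ such that, uniformly for $K\ge K_0$ and small $\epsilon$,

$$
E(\theta_K^{\min})\gtrsim K^2|\epsilon\nu(\theta_*)|^{2K},\qquad E(\theta_K^{\rm fix})\lesssim|\epsilon\nu(\theta_*)|^{2K}.
$$

For these $K$ the ratio is $O(K^{-2})$, uniformly in $\epsilon$. For each fixed $K$ it is $O(\epsilon)$ by (a) and (b). These two bounds prove (c).

The final claim follows from Lemmas 3.2(b) and 3.4 with $\epsilon=0$. ∎

Generically, for fixed $K$ and small $\gamma$, the two families therefore interlace:

$$
J(\theta_K^{\min})>J(\theta_K^{\rm fix})>J(\theta_{K+1}^{\min})>J(\theta_*).
$$

The reason is that $\hat{\mathcal N}$ enters the error one order later than $\ell$, so minimization determines it one order less accurately. Projection computes both from the same subspaces, to the same accuracy.

### 4.4 Global minimizers and a lower bound

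**Corollary 4.5.** *For almost every $\mathcal S$ there is $\gamma_0>0$ such that, for all $0<\gamma<\gamma_0$ and all $K\ge2$, the truncated error $J_K$ attains its infimum. For each of its global minimizers, $\Phi_K$ has a fixed point with strictly smaller untruncated error.*

*Proof.* We may assume that $(A,B,C)$ is minimal and that the generic hypotheses of Theorem 4.4 hold. By Proposition 2.2 and nondegeneracy, $j_0$ has finitely many global minimizers up to similarity, and all are minimal.

Let $2\le K\le\infty$ and $J_K(\theta)\le\inf J_K+\epsilon$. We have $J_K\ge j_0+\epsilon j_1$ by (2), and $\inf J_K\le\min j_0+O(\epsilon)$ by (7). Hence $j_0(\ell)\le\min j_0+O(\epsilon)$ and $j_1(\theta)=O(1)$, uniformly in $K$.

For small $\epsilon$, Proposition 2.2 places $\ell$, after a similarity, in the ball $U_\ell$ around one of the global minimizers of $j_0$. The bound on $j_1$ then places $w$ in a fixed ball $U_w$. By (10), the only minimizer of $J_K$ on $U_\ell\times U_w$ is $\theta_K^{\min}$. Thus the infimum is attained, and only at such points. Theorem 4.4(c) completes the proof. ∎

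The loss of accuracy is shared by every method that sees only the truncated kernels.

**Corollary 4.6.** *Fix $K\ge2$. Let $(A,B,C)$ be minimal, let the global minimizer $\ell_0$ of $j_0$ be nondegenerate and unique up to similarity, and let $\hat h_{C,K+1}(\theta_0)\ne0$. Then there is a BQO system $\mathcal S'$, with error $J'$, that differs from $\mathcal S$ only in the kernel $h_{C,K+1}$ and has the following property. For small $\gamma$, every admissible model $\theta$ of order $r$ satisfies*

$$
\max\{J(\theta)-\min J,\ J'(\theta)-\min J'\}\gtrsim\gamma^{4K-2}.
$$

*Proof.* Let $L$ be the lower shift matrix of size $K+1$. Using the matrices of $\theta_0$, connect $\mathcal S$ in parallel with the bilinear system

$$
\big(I\otimes\hat A,\ e_1\otimes\hat B,\ e_{K+1}^T\otimes\hat C,\ (L\otimes\hat N_k)_k\big).
$$

Its only nonzero kernel is $\hat h_{C,K+1}(\theta_0)$. Up to a term independent of $\theta$,

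$$
J'(\theta)=J(\theta)-2\epsilon^K\big\langle\hat h_{C,K+1}(\theta_0),\hat h_{C,K+1}(\theta)\big\rangle_{L^2}.
$$

The functions $j_0$ and $j_1$ are unchanged. Hence (10) and the localization in the previous proof apply to both errors, on a common set $U_\ell\times U_w$.

Differentiation along $e^t\hat{\mathcal N}$ gives $\|\nabla_wJ'(\theta_*)\|\gtrsim\epsilon^K$. As in (11), the difference $\Delta$ of the two global minimizers satisfies $\Delta^T\Omega\Delta\gtrsim\epsilon^{2K-1}$. On $U_\ell\times U_w$, the claim follows from (10) and the triangle inequality. Models not similar to a point of this set have excess greater than $\epsilon$. ∎

T-BQO-TSIA escapes this bound because $(\Pi^{(K)})^TN_kX^{(K)}$ involves kernels of index up to $2K$.

## 5 Removing the truncation error: Algorithm and examples

### 5.1 An iteration with exact fixed points

The remaining error (9) arises because the series for $X$ and $\Pi$ are restarted from zero in every step. At a stationary model we know that $X=V\hat P$ and $\Pi=W\Psi$, which suggests starting from these matrices. Reusing information between outer steps is a familiar device in inexact IRKA; see [2, 3]. With this particular start, a single sweep removes the truncation error from the fixed points.

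**Algorithm 1.** Given $V,W$ with $W^TV=I$, repeat:

1. Form $\theta$ by (1), and solve the $r\times r$ generalized Lyapunov equations for $\hat P$ and $\Psi$.
2. Solve $A\tilde X+\tilde X\hat A^T+\epsilon\sum_kN_kV\hat P\hat N_k^T+B\hat B^T=0$.
3. Solve $A^T\tilde\Pi+\tilde\Pi\hat A+\epsilon\sum_kN_k^TW\Psi\hat N_k+F(\tilde X)=0$.
4. Replace $V,W$ by biorthogonal bases of the ranges of $\tilde X,\tilde\Pi$.

Each step solves two standard Sylvester equations of size $n\times r$, compared with $2K$ for T-BQO-TSIA.

**Proposition 5.1.** *For admissible $\mathcal S$ and $\epsilon>0$, a regular model belongs to a fixed pair of subspaces of Algorithm 1 if and only if it is stationary for $J$.*

*In setting (II), suppose that the Jacobian of the linear two-sided iteration at $\ell_0$ has spectral radius $\lambda<1$. Then, for small $\gamma$, Algorithm 1 converges locally to $\theta_*$ and T-BQO-TSIA converges locally to $\theta_K^{\rm fix}$. Both asymptotic convergence factors are at most $\lambda+o(1)$.*

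*Proof.* At a fixed pair, $\tilde X=VG$ for some $G$. Multiplying the equation in step 2 by $W^T$ gives

$$
\hat AG+G\hat A^T+\epsilon\sum_k\hat N_k\hat P\hat N_k^T+\hat B\hat B^T=0,
$$

so $G=\hat P$. Step 2 is then the generalized Sylvester equation for $V\hat P$, and $X=V\hat P$. Multiplying step 3 by $V^T$ similarly gives $\Pi=W\Psi$. Hence $\Gamma=0$. Conversely, by Lemma 3.2(a), a regular stationary model is the projection with $V=X\hat P^{-1}$ and $W=\Pi\Psi^{-1}$, and this pair is fixed.

At $\epsilon=0$, Algorithm 1 composes the map from subspaces to $\ell$ with the map from $\ell$ to subspaces. The linear iteration composes them in the opposite order, so the two Jacobians have the same nonzero eigenvalues. This also holds for $\Phi_K$, which is independent of $w$ at $\epsilon=0$. The fixed points and their Jacobians depend continuously on $\epsilon$, which proves the claim. ∎

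### 5.2 Examples

Both examples have $r=m=p=1$ and $\mathcal M=0$, and are evaluated in closed form.

**A terminating Volterra series.** Let $\gamma=1$ and

$$
A=-\tfrac12I_2,\qquad N=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix}.
$$

Write $\hat A=-s$, $a=\hat N/\sqrt{2s}$, $b=\hat C\hat B/\sqrt{2s}$ and $\tau=\sqrt{2s}/(s+\frac12)\le1$. For $K\ge2$,

$$
J_K=2-2b(\tau+a\tau^2)+b^2\sum_{i=0}^{K-1}a^{2i}.
$$

A global minimizer has $s=\frac12$ and maximizes $(1+a)^2/\sum_{i<K}a^{2i}$. For $K=\infty$ this gives $a=\frac12$, $b=\frac98$ and $J=\frac5{16}$. For finite $K$, the quotient has a positive derivative at $a=\frac12$, so no truncated minimizer is optimal. For $K=2$ the minimizer is $a=b=1$, with $J_2=0$ and $J=\infty$.

Here $\mathcal X^2=0$, so $\Phi_K=\Phi$ for all $K\ge2$. With $s=\frac12$, one step is

$$
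a^+=\frac1{1+2a},\qquad b^+=\frac{(1+a)^2}{1+2a}.
$$

Started at the exact truncated minimizer for $K=2$, the iteration converges to the true optimum:

| Step | 0 | 1 | 2 | 3 | Limit |
|---|---|---|---|---|---|
| $a$ | $1$ | $1/3$ | $3/5$ | $5/11$ | $1/2$ |
| $J$ | $\infty$ | $0.4444$ | $0.3644$ | $0.3215$ | $0.3125$ |

**A symmetric family.** Let $A=A^T<0$, $C=B^T\ne0$ and $N=I$, where $B$ is not an eigenvector of $A$. Let $\ell_0$ be a minimal nondegenerate local minimizer of $j_0$ with pole $-s$, and put $m_i=B^T(sI-A)^{-i}B$. Stationarity gives $2s=m_1/m_2$ and $\hat C\hat B=2sm_1$. Therefore

$$
\beta_K=2sm_1\big(m_{K+1}-m_1(m_2/m_1)^K\big).
$$

By the Cauchy–Schwarz inequality, the ratios $m_{i+1}/m_i$ increase strictly, so $\beta_K>0$ for $K\ge2$. By Theorem 4.4, for each such $K$ the fixed point is the better model once $\gamma$ is small.

Moreover, every projection of this system has $\hat N=1$, including $\theta_*$. The proof of Theorem 4.4 shows that $\theta_K^{\min}$ has $|\hat N-1|\asymp\gamma^{2K-2}$. The exact truncated minimizer is thus not a Petrov–Galerkin projection of $\mathcal S_\gamma$.

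## 6 Conclusion

We compared the fixed points of the truncated two-sided iteration with the exact minimizers of the truncated $\mathcal H_2$ error. Near regular local minimizers of generic systems, the fixed points have the smaller untruncated error, both for large $K$ and, uniformly in $K\ge2$, for small input scaling. In these regimes, enforcing the truncated optimality conditions exactly would lose accuracy. A different start for the inner iteration removes the truncation error from the fixed points altogether. Explicit thresholds on $K$ and $\gamma$ remain open.
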